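\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage[margin = 2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dirac}{\boldsymbol{\delta}}

\begin{document}

\title{The rank of conditional push-forward neural networks: exponential convergence under finite smoothness, and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

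\begin{abstract}
We determine how the accuracy of a \emph{conditional push-forward neural network} (CPFN) depends on its rank $r$, the number of terms in the generator $\sum_i\phi_i(x)\psi_i(U)$. For positive conditional densities of H\"older smoothness $s$ on $[0,1]^d\times[0,1]^q$, the answer changes abruptly at $s=d/2$. Above this threshold, the best worst-case error, in total variation and in Wasserstein distance, is $\exp(-\Theta(r))$ for a scalar response and $\exp(-\Theta(r^{1/q}\log r))$ for $q\ge2$, although the target has only finitely many derivatives. Below the threshold the error is polynomial, and we find the exact exponent. At the threshold it decays faster than every power. For a scalar response, generators that are monotone in the noise, or that approximate the Knothe--Rosenblatt map, cannot beat $r^{-s-1}$. Giving up invertibility therefore reduces the required rank exponentially. As a consequence, we identify the smallest rank compatible with the classical minimax estimation rate: for $q=1$ and $s>d/2$, it is of order $\log n$.
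\end{abstract}

\section{Introduction}

A conditional generative model describes a response $Y\in\R^q$ given covariates $X\in\R^d$ through a map $\varphi$ and a latent variable $U$, chosen so that the law of $\varphi(x,U)$ is close to that of $Y\,|\,X=x$. The conditional push-forward neural networks (CPFN) of \citet{FT} take the components of $\varphi$ in the separated form
\begin{equation}\label{eq:rank}
\varphi_j(x,u)=\sum_{i=1}^r\phi_{i,j}(x)\,\psi_{i,j}(u),\qquad j=1,\dots,q,
\end{equation}
where $\phi$ and $\psi$ are neural networks. Two design choices distinguish this model: it has a finite \emph{rank} $r$, and $\varphi(x,\cdot)$ is not required to be invertible. The experiments of Franco and Tedesco use $r=20$ or $r=50$, whereas their consistency theorem leaves the rank unbounded. This raises two questions. How much is lost by fixing the rank? And how much is gained by dropping invertibility?

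The rank is a restriction that no amount of width or depth can remove. When $q=1$, for instance, \eqref{eq:rank} forces all the conditional laws to be one-dimensional projections of a single random vector in $\R^r$. The obvious way to analyze it is to fix a transport map, such as the Knothe--Rosenblatt rearrangement, and to separate its variables. Under finite smoothness, the error then decays as a power of $r$. We show that this can be exponentially far from the truth.

\paragraph{Literature review}
Statistical rates for conditional generators are available for several losses: see, e.g., \citet{KYL}, \citet{CFG} and \citet{PMK}. These results concern the sample size, and do not address the constraint \eqref{eq:rank}. The approximation theory of conditional samplers is largely a theory of triangular transport maps; we refer to \citet{BBH} for a recent survey. Exponential rates are known there under analyticity assumptions \citep{ZM}.

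Separated expansions are common in scientific computing. In operator learning, where a prescribed function must be reproduced, their error is bounded below by a tail of eigenvalues \citep{LMK}. Reduced models for families of measures use linear approximation of quantile functions, and control the corresponding Kolmogorov widths \citep{ELMV,Antil}. Emulators of stochastic simulators also have the form \eqref{eq:rank}, built either from the Rosenblatt map \citep{MSDN} or by maximum likelihood \citep{ZS}. Finally, it is known that highly non-monotone generators can compensate for a small \emph{latent dimension} \citep{BT,YLW}. That phenomenon makes the law of $\psi(U)$ essentially arbitrary, which is where our problem starts. We are not aware of earlier lower bounds on the rank that allow all generators, nor of superpolynomial upper bounds under finite smoothness.

\paragraph{Our contribution}
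We study the best approximation \emph{in law} by generators of rank $r$, over positive conditional densities of smoothness $s$ on a cube. The error decays faster than every power of $r$ if and only if $s\ge d/2$. For $s>d/2$, the rank that is necessary and sufficient for accuracy $\eta$ has order
\[
\log(1/\eta)\quad\text{if }q=1,\qquad\qquad
\left(\frac{\log(1/\eta)}{\log\log(1/\eta)}\right)^{q}\quad\text{if }q\ge2 .
\]
This regime includes the smoothness $s>(d+q)/2$ assumed by \citet{FT}. For $s<d/2$, accuracy $\eta$ in total variation requires rank $\eta^{-\min\{q,\,d-2s\}/s}$, up to one logarithm. The upper bounds hold uniformly in the covariate. The lower bounds hold on average, and for arbitrary measurable $\phi$ and $\psi$.

\paragraph{A note on quantile regression}
For $q=1$, a generator that is nondecreasing in a uniform latent variable is a conditional quantile function. Basis expansions of the quantile function, such as the Bernstein networks of \citet{Bremnes} and \citet{WSY}, are thus monotone instances of \eqref{eq:rank}. Monotonicity makes the model identifiable, and our results quantify its price. Even if the basis is adapted to the target, Wasserstein accuracy $\eta$ may require of the order of $\eta^{-1/(s+1)}$ terms. Without monotonicity, $O(\log(1/\eta))$ terms suffice when $s>d/2$.

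\paragraph{Outline of the paper}
Section~\ref{sec:method} sets up the problem and explains the construction. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} lists what remains open. The proofs are in Appendices~\ref{app:main}--\ref{app:aux}.

\section{Presentation of the approach}\label{sec:method}

\subsection{Approximation in law at a given rank}

Let $\X=[0,1]^d$, $\Y=[0,1]^q$ and $U\sim\mathcal U([0,1]^q)$. We write $\G_r$ for the set of all maps \eqref{eq:rank} with Borel factors $\phi$ and $\psi$, and call them \emph{generators of rank $r$}. Notice that $\psi(U)$ can have any law on $\R^{r\times q}$.

We use two distances between probability measures. The first, $\D_0$, is the total variation norm of their difference, which is the $L^1$ distance when densities exist. The second, $\D_1=\W_1$, is the $1$-Wasserstein distance. Given a conditional density $f(x,y)=f_{Y|X}(y\,|\,x)$, define
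\[
e_r^{(\tau)}(f)=\inf_{\varphi\in\G_r}\int_\X\D_\tau\big(f(x,\cdot),\,\mathrm{Law}(\varphi(x,U))\big)\,dx,\qquad\tau\in\{0,1\}.
\]

A CPFN of rank $r$ is an element of $\G_r$ whose factors are feedforward networks with a given activation $\rho$. As in \citet{FT}, its output is perturbed by $\varepsilon Z$, where $Z$ is independent noise with density $\kappa$. The resulting \emph{smoothed density} and the training loss are
\begin{equation}\label{eq:loss}
f_{\varphi,\varepsilon}(x,y)=\E\,\kappa_\varepsilon(y-\varphi(x,U)),\qquad
\mathscr L_n^{\delta,\varepsilon}(\varphi)=-\frac1n\sum_{i=1}^n\log\big[\delta+f_{\varphi,\varepsilon}(x_i,y_i)\big],
\end{equation}
where $\kappa_\varepsilon(y)=\varepsilon^{-q}\kappa(y/\varepsilon)$.

\subsection{Sums of features can encode products: general idea}

A generator of rank $r$ can only \emph{add} its features, but its law can depend on their \emph{products}. Let $\beta_1,\dots,\beta_k$ be functions from $\X$ to $\{\pm1\}$. For $\sigma\in\{\pm1\}^k$ and $y_0,h\in\R$, set
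\begin{equation}\label{eq:path}
v_\sigma(x)=y_0+h\sum_{l=1}^k\frac{1-\sigma_l\beta_l(x)}2 .
\end{equation}
Give $v_\sigma$ the nonnegative weight $|\alpha|+\alpha\sigma_1\cdots\sigma_k$, where $\alpha\in\R$. Grouping the vectors $\sigma$ by the number $j$ of indices with $\sigma_l\ne\beta_l(x)$, we find
\begin{multline}\label{eq:parity}
\sum_\sigma(|\alpha|+\alpha\sigma_1\cdots\sigma_k)\,\dirac_{v_\sigma(x)}\\
=|\alpha|\sum_{j=0}^k\binom kj\dirac_{y_0+jh}
+\alpha\,\beta_1(x)\cdots\beta_k(x)\sum_{j=0}^k(-1)^j\binom kj\dirac_{y_0+jh},
\end{multline}
where $\dirac_y$ is the Dirac mass at $y$. The use of even and odd sign vectors is a standard device in secret sharing: see, e.g., \citet{NS}.

The first term in \eqref{eq:parity} does not depend on $x$. We regard it as a cost, to be paid out of the positive lower bound on the target density. The second term is a product of $k$ features times a $k$-th finite difference in $y$. A small set of features has exponentially many products, and $k$-th differences generate every function of $y$ whose moments of order less than $k$ vanish. What is left is a polynomial in $y$, with $k^q$ coefficients. A second device represents each coefficient exactly with two additional features.

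The threshold comes from the cost. At resolution $2^{-\ell}$ in $x$, the target has fluctuations of size $2^{-\ell s}$ on $2^{\ell d}$ cells. Expanding them into products of signs costs about $2^{\ell(d/2-s)}$, as in Bernstein's theorem on absolutely convergent Fourier series. These costs are summable precisely when $s>d/2$. Our lower bounds show that the threshold belongs to the problem itself.

\section{Theoretical analysis}\label{sec:theory}

Given $s>0$, let $m=\lceil s\rceil-1$ and
\[
\|f\|_{C^s}=\max_{|\alpha|\le m}\|D^\alpha f\|_\infty+\max_{|\alpha|=m}\sup_{z\ne z'}\frac{|D^\alpha f(z)-D^\alpha f(z')|}{|z-z'|^{s-m}} .
\]

\begin{assumption}\label{ass:class}
Fix $0<b<1<B$. The target belongs to the class $\F$ of functions $f:\X\times\Y\to\R$ such that $\|f\|_{C^s}\le B$, $f\ge b$, and $\int_\Y f(x,y)\,dy=1$ for every $x$.
\end{assumption}

\begin{assumption}\label{ass:net}
The density $\kappa$ is smooth and compactly supported. The activation $\rho$ is continuous and is not a polynomial.
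\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on $d,q,s,b,B$ and may change from line to line.

\subsection{The optimal rate in the rank}

Let $E_r^{(\tau)}=\sup_{f\in\F}e_r^{(\tau)}(f)$, and define
\[
\lambda(r)=\begin{cases}r,&q=1,\\ r^{1/q}\log r,&q\ge2,\end{cases}
\qquad\qquad
\gamma=\frac{s}{\min\{q,\;d-2s\}}\quad(\text{for }s<d/2).
\]

\begin{theorem}[Optimal rank]\label{thm:main}
For $\tau\in\{0,1\}$ and all sufficiently large $r$, the following hold.
\begin{itemize}
\item[(i)] If $s>d/2$, then $e^{-C\lambda(r)}\le E_r^{(\tau)}\le e^{-c\lambda(r)}$.
\item[(ii)] If $s=d/2$, then $e^{-C\lambda(r)}\le E_r^{(\tau)}\le e^{-c(\log r)^2}$.
\item[(iii)] If $s<d/2$, then $c\,(r\log r)^{-\gamma-\tau/q}\le E_r^{(\tau)}\le C\,r^{-\gamma-\tau/q}$.
\end{itemize}
The upper bounds are attained, at every $x\in\X$, by a generator with bounded factors. It has a conditional density $\tilde f$ on $\Y$, and $\|f-\tilde f\|_\infty$ satisfies the upper bound stated for $\tau=0$.

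Under Assumption~\ref{ass:net}, the bounds (i)--(iii) also hold when the infimum defining $e_r^{(\tau)}$ is taken over the smoothed densities $f_{\varphi,\varepsilon}$, $\varepsilon>0$, of CPFNs of rank $r$.
\end{theorem}

For example, when $d=q=1$, every positive Lipschitz conditional density is approximated to accuracy $\eta$ with rank $O(\log(1/\eta))$. The next result shows that this cannot be done by approximating the canonical transport map. For $q=1$, let $Q_f(x,u)$ be the conditional quantile function, which is both the Knothe--Rosenblatt map and the conditional optimal transport map.

\begin{theorem}[The price of monotonicity]\label{thm:monotone}
Let $q=1$. For every $s>0$ and all sufficiently large $r$,
\[
c\,r^{-s-1}\le\sup_{f\in\F}\ \inf_{\varphi\in\G_r}\|Q_f-\varphi\|_{L^1(\X\times[0,1])}\le C\,r^{-s-1}.
\]
In particular, generators of rank $r$ that are nondecreasing in $u$ have worst-case average $\W_1$ error at least $c\,r^{-s-1}$.
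\end{theorem}

For a scalar response, then, arbitrary generators improve on approximations of the quantile function by at most a logarithmic factor when $s\le(d-1)/2$. They improve the exponent when $(d-1)/2<s<d/2$, and they converge exponentially when $s>d/2$.

\subsection{The rank needed for estimation}

Let $\eta_n=n^{-s/(2s+d+q)}$ be the classical minimax rate for densities of smoothness $s$ in $d+q$ variables \citep{YB}. Define
\[
r_n=\begin{cases}
\log n,& s>d/2,\ q=1,\\
(\log n/\log\log n)^q,& s>d/2,\ q\ge2,\\
n^{\min\{q,\,d-2s\}/(2s+d+q)},& s<d/2 .
\end{cases}
\]

\begin{corollary}\label{cor:stat}
Let $s\ne d/2$ and let Assumptions~\ref{ass:class}--\ref{ass:net} hold. Consider $n$ iid observations of $(X,Y)$, with $X$ uniform on $\X$, and set $\delta=n^{-2}$. For large $n$, there are a bandwidth $\varepsilon$ and a finite set of CPFNs of rank at most $Cr_n$, both independent of $f$, such that a minimizer $\hat\varphi$ of the loss \eqref{eq:loss} over this set satisfies
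\[
\sup_{f\in\F}\E\|f-f_{\hat\varphi,\varepsilon}\|_{L^1(\X\times\R^q)}\le C\eta_n .
\]
Conversely, suppose that an estimator takes values among smoothed CPFNs of rank $r_n'$ and has worst-case risk $O(\eta_n)$. Then $r_n=O(r_n')$ if $s>d/2$, and $r_n=O(r_n'\log n)$ if $s<d/2$.
\end{corollary}

\begin{remark}[Assumptions discussion]\label{rem:ass}
If Assumption~1 of \citet{FT} holds with the unit cube as joint support, then $f_{Y|X}$ belongs to a class $\F$ with $s>d/2$, so case (i) applies. We do not treat general convex supports. The upper bounds, being uniform in $x$, hold for any law of $X$. The lower bounds hold whenever $X$ has a density bounded away from zero. Our results concern the whole architecture \eqref{eq:rank}: we do not impose the bound on $\int\|\varphi(\cdot,u)\|_{C^s}du$ that Franco and Tedesco use to define their hypothesis class, and our generators oscillate in $x$.
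\end{remark}

\begin{remark}[Size of the factors]
The low rank in (i) does not require factors of exponential complexity. At accuracy $\eta$, the factor $\phi$ constructed below is constant on each of $\eta^{-O(1)}$ dyadic cubes. Now replace the law of $\psi(U)$ by an empirical measure. By Hoeffding's inequality and a union bound, $\eta^{-O(1)}$ samples preserve, for all $x$, the mass of every cell of an $\eta$-grid in $\Y$ up to $\eta^{q+1}$. The additional $\W_1$ error is $O(\eta)$. Thus, in Wasserstein distance, both factors can be step functions with polynomially many steps.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The two design choices behind CPFNs support each other. A low rank is very efficient for targets of smoothness $s>d/2$, and for a scalar response this efficiency is lost if the generator is required to be monotone. The reason is that a conditional law prescribes only the one-point marginals of the random field $x\mapsto\varphi(x,U)$. The dependence between different values of $x$ is free, and a good choice of it saves exponentially many terms.

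Several questions remain open. We have not determined the exact superpolynomial rate at $s=d/2$, and a logarithmic gap remains for $s<d/2$. We do not know the optimal rank under a smoothness constraint on $\varphi(\cdot,u)$, or for supports that move with $x$. Finally, our constants depend on the dimension and the estimator in Corollary~\ref{cor:stat} is a theoretical one. Whether gradient descent finds generators of this kind is a separate problem.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1--7 prove the upper bounds, Steps 8--9 prove the lower bounds, and Step 10 passes to neural networks. We first fix some terminology.

By a \emph{space} we mean a finite-dimensional vector space $V$ of bounded Borel functions on $\X$ that contains the constants. A bounded Borel function $F$ on $\X\times\Y$ is \emph{generated by $V$} if there is a finite positive Borel measure $\mu$ on $V^q$ such that, for every $x\in\X$, the image of $\mu$ under $v\mapsto v(x)$ is $F(x,y)\one_\Y(y)\,dy$. Given a bounded Borel function $\pi=\pi(y)\ge0$, possibly constant, we say that
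\[
g(x,y)\ \text{\emph{has cost $\pi$ in $V$}}\quad\text{if}\quad \pi(y)+g(x,y)\ \text{is generated by }V .
\]
Every bounded nonnegative function of $y$ alone is generated by the constants. Hence a cost can always be increased, and a space can always be enlarged. Costs are positively homogeneous. They also add, because the measures $\mu$ add. In a fixed space, the same holds for series whose terms and costs are summable in the supremum norm.

We write $x^{(\ell)}$ for the point obtained by truncating every coordinate of $x$ after $\ell$ binary digits, using the expansion $0.11\ldots$ for the number $1$. Given $f\in\F$ and an integer $p\ge1$, put $\bar f(x,y)=f(x^{(p)},y)$.

\paragraph{Step 1} \textit{Let $V$ contain all functions of $x^{(p)}$. Let $g$ have cost $b$ in $V$, with $\int g(x,y)\,dy=0$ for all $x$. Then $\bar f+g$ is the conditional density of a generator of rank $\dim V$ with bounded factors.}

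\begin{proof}
For each of the $2^{pd}$ values of $x^{(p)}$, draw an independent point of $\Y$ with density $(\bar f(x,\cdot)-b)/(1-b)$. This defines a random element of $V^q$, whose law, multiplied by $1-b$, generates $\bar f-b$. Hence $\bar f+g=(\bar f-b)+(b+g)$ is generated by some $\mu$, necessarily a probability measure.

Let $\phi_{1,j},\phi_{2,j},\dots$ be a basis of $V$, the same for all $j$. Choose a Borel map $\psi$ such that $\psi(U)$ is distributed as the coordinates of $v\sim\mu$. Finitely many point evaluations determine $v$, and they lie in $\Y$ almost surely. So $\psi$ can be taken bounded.
\end{proof}

\paragraph{Step 2} \textit{For every bounded Borel function $\theta$ on $\X$ there is a space $V_\theta$, of dimension at most $3$, with the following property. Let $I\subseteq\Y$ be a dyadic cube of side $h$. Let $w$ vanish outside $I$, have integral zero, satisfy $|w|\le1$, and be $h^{-1}$-Lipschitz on each of the $2^q$ children of $I$. Then $\theta(x)w(y)$ has cost $C\|\theta\|_\infty\one_I(y)$ in $V_\theta$.}

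\begin{proof}
Assume $\|\theta\|_\infty=1$, and let $V_\theta=\operatorname{span}\{1,\theta,\sqrt{1-\theta^2}\}$. Let $\xi$ be uniform on the unit sphere of $\R^3$, and put
\[
T(x)=\theta(x)\,\xi_1+\sqrt{1-\theta(x)^2}\;\xi_2 .
\]
By Archimedes' theorem, $T(x)$ is uniform on $[-1,1]$. By rotational symmetry, $\E[\xi_1\,|\,T(x)]=\theta(x)T(x)$. If we reweight the law of $\xi$ by $1\pm\xi_1$, then $T(x)$ therefore has density $(1\pm\theta(x)t)/2$ on $[-1,1]$, for every $x$.

Let $R\subseteq\Y$ be a box whose $j$-th side is $[z-a,z+a]$, and let $\Sigma_R(y)=\one_R(y)(y_j-z)/a$. Take $v_j=z+aT$. Take the other components of $v$ constant in $x$, independent of $\xi$, and uniform on the cross-section of $R$. Multiplying the reweighted law of $v$ by $|R|$, we see that both $\theta\Sigma_R$ and $-\theta\Sigma_R$ have cost $\one_R$. If $R_-$ and $R_+$ are the halves of $R$ in direction $j$, then
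\[
H_R:=\one_{R_+}-\one_{R_-}=2\Sigma_R-\Sigma_{R_+}-\Sigma_{R_-}\quad\text{a.e.}
\]
So $\pm\theta H_R$ has cost $3\cdot\one_R$.

Now bisect $I$ repeatedly, cycling through the $q$ directions. Let $w_n$ be the function obtained by averaging $w$ over the boxes of generation $n$. Then $w_0=0$, and $w=\sum_{n\ge0}(w_{n+1}-w_n)$ almost everywhere. The $n$-th term is a combination of Haar functions $H_R$ with disjoint supports and with coefficients bounded by $C2^{-n/q}$. Its product with $\theta$ has cost $C2^{-n/q}\one_I$, and these costs are summable.
\end{proof}

\paragraph{Step 3} \textit{Let $S_J$, acting on $y$, be the $L^2(\Y)$ projection onto the functions that are polynomials of degree at most $m$ on every dyadic cube of side $2^{-J}$. Let $g$ be bounded and Borel, with $\int g(x,y)\,dy=0$ for all $x$. For $J\ge1$, the function $S_Jg$ has cost $CJ\|g\|_\infty$ in a space of dimension at most $C2^{Jq}$.}

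\begin{proof}
By scaling, the operators $S_j$ are uniformly bounded on $L^\infty$. Fix a basis of the functions with integral zero in the range of $S_1$, normalized as in Step 2 with $I=\Y$. Write $S_Jg=S_1g+\sum_{j=1}^{J-1}(S_{j+1}-S_j)g$. The first term is a combination of the basis functions. On a dyadic cube $I$ of side $2^{-j}$, the term $(S_{j+1}-S_j)g$ is a combination of their copies rescaled to $I$. All coefficients are Borel functions of $x$ bounded by $C\|g\|_\infty$, and there are at most $C2^{Jq}$ of them. Apply Step 2 to each coefficient. Cubes of the same size are disjoint, so each of the $J$ levels costs $C\|g\|_\infty$.
\end{proof}

For the next step, let $\B$ be a finite set of Borel functions from $\X$ to $\{\pm1\}$ that contains the constant $1$. On the span of the products $\chi=\beta_1\cdots\beta_k$, with $\beta_l\in\B$, define the norm
\[
\|a\|_{(k)}=\min\Big\{\sum_\chi|\alpha_\chi|\;:\;a=\sum_\chi\alpha_\chi\chi\Big\}.
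\]
Clearly $\|a\|_\infty\le\|a\|_{(k+1)}\le\|a\|_{(k)}$ and $\|aa'\|_{(k+k')}\le\|a\|_{(k)}\|a'\|_{(k')}$. The unit ball is a polytope with vertices among the $\pm\chi$. By triangulating its boundary, we can choose minimizing coefficients as Borel functions of $a$. Let $\Pi_k$, acting on $y$, be the $L^2(\Y)$ projection onto polynomials of degree less than $k$ in each variable.

\paragraph{Step 4} \textit{If $g$ is Borel and $\|g(\cdot,y)\|_{(k)}\le\Lambda$ for all $y$, then $g-\Pi_kg$ has cost $C^k\Lambda$ in $\operatorname{span}\B$.}

\begin{proof}
In one variable, the kernel of $\Pi_k$ is bounded by $\sum_{l<k}(2l+1)=k^2$, as one sees from its Legendre expansion.

Let first $q=1$, and put $w=g-\Pi_kg$. Then $\|w(\cdot,y)\|_{(k)}\le2k^2\Lambda$, and the moments of $w$ in $y$ of order less than $k$ vanish. A dilation in $y$ rescales $w$ and its cost in the same way, so we may replace $[0,1]$ by $[0,k+1]$. Apply Lemma~\ref{lem:sendov} with the norm $\|\cdot\|_{(k)}$. It gives functions $a_i(x,t)$, with $\|a_i(\cdot,t)\|_{(k)}\le C^k\Lambda$, such that
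\begin{equation}\label{eq:differences}
w(x,y)\,dy=\sum_{i=0}^k\int_0^1\!\!\int_0^1a_i(x,t)\sum_{j=0}^k(-1)^j\binom kj\dirac_{t+i+(j-i)h}\,dt\,dh .
\end{equation}
Expand $a_i(\cdot,t)=\sum_\chi\alpha_{i,\chi}(t)\chi$ with minimizing coefficients, and fix a factorization $\chi=\beta_1\cdots\beta_k$ of each product. To each $(i,t,h,\chi,\sigma)$ associate the function $v_\sigma\in\operatorname{span}\B$ of \eqref{eq:path}, with $y_0=t+i-ih$, and give it the weight
\[
\big(|\alpha_{i,\chi}(t)|+\alpha_{i,\chi}(t)\,\sigma_1\cdots\sigma_k\big)\,dt\,dh .
\]
This defines a finite positive measure on $\operatorname{span}\B$. By \eqref{eq:parity} and \eqref{eq:differences}, its image under evaluation at $x$ is
\[
w(x,y)\,dy+\sum_{i,j=0}^k\binom kj\int_0^1\!\!\int_0^1\|a_i(\cdot,t)\|_{(k)}\,\dirac_{t+i+(j-i)h}\,dt\,dh .
\]
The second measure does not depend on $x$. It is supported in $[0,k+1]$, because $t+i+(j-i)h$ lies between $t+i$ and $t+j$. For fixed $i,j,h$, this point is a translate of $t$. So the measure has a density bounded by $(k+1)2^kC^k\Lambda$, which proves the claim for $q=1$.

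For general $q$, let $\Pi^{(j)}$ be the one-dimensional projection acting on $y_j$. Then
\[
g-\Pi_kg=\sum_{j=1}^q(\mathrm{Id}-\Pi^{(j)})\,\Pi^{(1)}\cdots\Pi^{(j-1)}g .
\]
The $j$-th term has norm at most $2k^{2q}\Lambda$ and has vanishing moments in $y_j$. For each value $y'$ of the other coordinates, use the construction above for $v_j$, and let the other components of $v$ be the constants $y'$. The weights are Borel in $y'$, by the explicit formula in Lemma~\ref{lem:sendov}. Integrating over $y'$ and summing over $j$ concludes the proof.
\end{proof}

Now fix integers $L\ge p\ge1$ and put $L'=(m+1)L$. The $j$-th \emph{block} of $x$ consists of the binary digits in positions $(j-1)p+1,\dots,jp$ of all $d$ coordinates. Let $\B$ be the set of all $\pm1$-valued functions that depend on a single one of the first $\lceil L'/p\rceil$ blocks. Its span contains all functions of $x^{(p)}$, and
\begin{equation}\label{eq:dimB}
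\dim\operatorname{span}\B\le\lceil L'/p\rceil\,2^{pd}.
\end{equation}
For $p\le\ell\le L$, set $k_\ell=\lceil\ell/p\rceil+m$ and
\[
f_\ell(x,y)=\sum_{|\alpha|\le m}\frac{D_x^\alpha f(x^{(\ell)},y)}{\alpha!}\,\big(x^{(L')}-x^{(\ell)}\big)^\alpha .
\]
Differentiating the identity $\int f\,dy=1$ shows that $\int f_\ell\,dy=1$. Since $L'\min\{s,1\}\ge Ls$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|f-f_L\|_\infty\le C2^{-L'\min\{s,1\}}+C2^{-Ls}\le C2^{-Ls}.
\end{equation}
Finally, let $g_p=f_p-\bar f$ and $g_\ell=f_\ell-f_{\ell-1}$ for $\ell>p$, so that $f_L-\bar f=\sum_{\ell=p}^Lg_\ell$.

\paragraph{Step 5} \textit{For all $y$ we have $\|g_\ell(\cdot,y)\|_{(k_\ell)}\le\Lambda_\ell$, where}
\[
\Lambda_p=C2^{-p},\qquad \Lambda_\ell=C\,2^{\ell/p}\,2^{(\ell-p)d/2-\ell s}\quad(\ell>p).
\]

\begin{proof}
Each of the first $L'$ digits of a coordinate has the form $(1+\beta)/2$ with $\beta\in\B$. So every coordinate of $x^{(L')}-x^{(\ell)}$ has $\|\cdot\|_{(1)}$-norm at most $2^{-\ell}$. This proves the claim for $g_p$, which contains only terms with $|\alpha|\ge1$.

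For $\ell>p$, re-expand around $x^{(\ell)}$ the Taylor polynomial centered at $x^{(\ell-1)}$. This gives
\[
g_\ell(x,y)=\sum_{|\alpha|\le m}c_\alpha(x^{(\ell)},y)\,\big(x^{(L')}-x^{(\ell)}\big)^\alpha .
\]
Here $\alpha!\,c_\alpha$ is the Taylor remainder of order $m-|\alpha|$ of $D^\alpha_xf$, between $x^{(\ell-1)}$ and $x^{(\ell)}$. Hence $|c_\alpha|\le C2^{-\ell(s-|\alpha|)}$.

The digits of $x^{(\ell)}$ fall into $\lceil\ell/p\rceil$ blocks, the last one possibly incomplete. Those outside the first block take $2^{(\ell-p)d}$ values in total. By Lemma~\ref{lem:littlewood},
\[
\|c_\alpha(\cdot,y)\|_{(\lceil\ell/p\rceil)}\le C\,2^{\ell/p}\,2^{(\ell-p)d/2}\,2^{-\ell(s-|\alpha|)}.
\]
Multiplying by the $|\alpha|\le m$ factors of norm at most $2^{-\ell}$ gives the result.
\end{proof}

\paragraph{Step 6} \textit{There is a constant $A\ge1$ such that $f_L-\bar f$ has cost $C\,\Gamma(p,L)$, where
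\[
\Gamma(p,L)=2^{-p}+2^{-pd/2}\sum_{\ell=p+1}^LA^{\ell/p}\,2^{\ell(d/2-s)},
\]
in a space that contains $\B$ and has dimension at most $C\big[(L/p)2^{pd}+(L/p)^q\big]$.}

\begin{proof}
By Steps 4 and 5, $\sum_\ell(g_\ell-\Pi_{k_\ell}g_\ell)$ has cost $\sum_\ell C^{k_\ell}\Lambda_\ell$ in $\operatorname{span}\B$.

To treat the remaining part, let $P_\nu$, $\nu\in\{0,1,\dots\}^q$, be the orthonormal tensor Legendre polynomials on $\Y$. Since $\int g_\ell\,dy=0$,
\[
\sum_\ell\Pi_{k_\ell}g_\ell=\sum_{0<|\nu|_\infty<k_L}\theta_\nu(x)P_\nu(y),\qquad
\theta_\nu(x)=\sum_{\ell:\,k_\ell>|\nu|_\infty}\int_\Y g_\ell(x,y)P_\nu(y)\,dy .
\]
Each integral is bounded by $\Lambda_\ell$. Moreover, $\|P_\nu\|_\infty\le(2|\nu|_\infty+1)^{q/2}$, and Markov's inequality gives $\|P_\nu\|_\infty+\operatorname{Lip}(P_\nu)\le C|\nu|_\infty^{q/2+2}$. Apply Step 2, with $I=\Y$, to each term $\theta_\nu P_\nu$. This adds at most $3k_L^q$ dimensions, and the total cost is at most
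\[
C\sum_\nu|\nu|_\infty^{q/2+2}\sum_{\ell:\,k_\ell>|\nu|_\infty}\Lambda_\ell\le C\sum_\ell k_\ell^{3q/2+2}\Lambda_\ell .
\]
The conclusion follows from \eqref{eq:dimB} and $k_\ell\le\ell/p+m+1$.
\end{proof}

\paragraph{Step 7} \textit{The upper bounds of Theorem~\ref{thm:main} hold for $\G_r$.}

\begin{proof}
Below, $c_1$ is a sufficiently small constant and $r$ is large. Whenever $\Gamma(p,L)$ is small enough, Steps 1 and 6 show that $f_L$ is the conditional density of a generator, with the error \eqref{eq:taylor}. Recall also that $\W_1\le\sqrt q\,\D_0$ on $\Y$.

\emph{Case $s>d/2$.} Once $A^{1/p}\le2^{(s-d/2)/2}$, the sum in $\Gamma$ is bounded independently of $p$ and $L$. So there is $p_0$ such that the cost is at most $b$ for all $L\ge p\ge p_0$. If $q=1$, take $p=p_0$ and $L=\lfloor c_1r\rfloor$. If $q\ge2$, take
\[
p=\Big\lfloor\frac{\log_2r}{4d}\Big\rfloor,\qquad L=p\,\lfloor c_1r^{1/q}\rfloor .
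\]
The dimension is at most $Cc_1r$ in the first case and at most $C(c_1r^{1/q+1/4}+c_1^qr)$ in the second. In both cases it is at most $r$, and $L\ge c\lambda(r)$.

\emph{Case $s=d/2$.} Take $p=\lfloor(\log_2r)/(4d)\rfloor$ and $L=\lfloor c_1p^2\rfloor$. Then $\Gamma\le2^{-p}+L2^{-pd/2}A^{c_1p}$, which tends to zero. The dimension is $o(r)$, and $L\ge c(\log r)^2$.

\emph{Case $s<d/2$.} Let $p$ and $J$ be the largest integers such that $2^{pd}\le c_1r$ and $2^{Jq}\le c_1r$. We first choose a preliminary approximation $f_*$.

If $d-2s<q$, let $f_*=f_L$ with $L=\lfloor pd/(d-2s)\rfloor-L_0$, where $L_0$ is a constant. For large $r$ we have $1\le L/p\le d/(d-2s)$, and so
\[
\Gamma(p,L)\le2^{-p}+C2^{-L_0(d/2-s)} .
\]
If $L_0$ is large enough, $f_*-\bar f$ thus has cost $b/2$ in a space of dimension at most $C2^{pd}$. By \eqref{eq:taylor}, $\|f-f_*\|_\infty\le Cr^{-s/(d-2s)}=Cr^{-\gamma}$.

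If $d-2s\ge q$, let $f_*=\bar f$. Then $\|f-f_*\|_\infty\le C2^{-p\min\{s,1\}}$, and $(f-f_*)(x,\cdot)$ has $C^s$ norm at most $2B$.

In both cases, set $\tilde f=f_*+S_J(f-f_*)$. Since $J\|f-f_*\|_\infty\to0$, Step 3 shows that the added term has cost $b/2$. By Step 1, $\tilde f$ is the conditional density of a generator of rank at most $C(2^{pd}+2^{Jq})\le r$. The error is
\[
f-\tilde f=(\mathrm{Id}-S_J)(f-f_*).
\]
Its supremum norm is at most $C\|f-f_*\|_\infty$ in the first case. In the second case it is at most $C2^{-Js}$, by local polynomial approximation. Either way, it is at most $Cr^{-\gamma}$. Finally, $f(x,\cdot)$ and $\tilde f(x,\cdot)$ give the same mass to every dyadic cube of side $2^{-J}$. Moving the excess mass within these cubes gives $\W_1\le\sqrt q\,2^{-J}\|f-\tilde f\|_\infty\le Cr^{-\gamma-1/q}$.
\end{proof}

The lower bounds count sign patterns, following the method of \citet{Warren}; see also \citet{AFR} and \citet{Maiorov}. We use Warren's theorem in the form given by \citet[Corollary 2.1]{GJ}: if $M\ge v$, then $M$ real polynomials of degree at most $\Delta$ in $v$ variables produce at most
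\begin{equation}\label{eq:warren}
(8e\Delta M/v)^v
\end{equation}
sign vectors in $\{-1,0,1\}^M$.

Fix a smooth $\zeta:\R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Given $h$ with $1/h$ an integer, split $\X$ into $N=h^{-d}$ cubes. Let $\zeta_i$ be the copy of $\zeta$ on the $i$-th cube, and let $\X_i$ be the corresponding copy of $[1/4,3/4]^d$. If $e_r^{(\tau)}(f)<\eta$, then by averaging there are $\varphi\in\G_r$ and points $x_i\in\X_i$ with
\begin{equation}\label{eq:points}
\sum_{i=1}^N\D_\tau\big(f(x_i,\cdot),\mathrm{Law}(\varphi(x_i,U))\big)\le2^dN\eta .
\end{equation}
We shall also use that the integrals of a function $G$ under two laws differ by at most $\|G\|_\infty\D_0$, and by at most $\operatorname{Lip}(G)\D_1$.

\paragraph{Step 8} \textit{For every $s>0$, we have $E_r^{(\tau)}\ge e^{-C\lambda(r)}$.}

\begin{proof}
Let $K=2(qr+1)$, and let $k$ be the least integer with $(k+1)^q>K$, so that $k\le Cr^{1/q}$. Choose $K$ nonzero indices $\nu\in\{0,\dots,k\}^q$. Put
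\[
S=\binom{r+k}{k}^q,\qquad h=1/\lceil S^{1/d}\rceil,\qquad T=\lceil16e(qk+1)\rceil+1 .
\]
Then $S\le N\le2^dS$. Using $S\le2^{r+k}$ if $q=1$, and $S\le(r+1)^{kq}$ if $q\ge2$, we obtain $\log N\le C\lambda(r)$. For $\sigma\in\{1,\dots,T\}^{N\times K}$, define
\[
f_\sigma(x,y)=1+a\sum_{i,\nu}\sigma_{i\nu}\,\zeta_i(x)P_\nu(y),\qquad a=h^{m+1}r^{-C_0}.
\]
By Markov's inequality, the derivatives of $P_\nu$ up to order $m+1$ are bounded by a fixed power of $r$. So all the $f_\sigma$ belong to $\F$ if the constant $C_0$ is large.

Suppose that $E_r^{(\tau)}<\eta$. Given $\sigma$, choose $\varphi$ and $x_i$ as in \eqref{eq:points} for $f_\sigma$. Let $\Omega$ be the event that $\varphi(x_i,U)\in[-1,2]^q$ for all $i$ and that $|\psi(U)|\le R$. Testing against $\min\{1,\operatorname{dist}(\cdot,\Y)\}$, and taking $R$ large, we obtain $\mathbb P(\Omega^c)\le2^{d+1}N\eta$. Define
\[
M_{i\nu}=\E\big[P_\nu(\varphi(x_i,U))\one_\Omega\big].
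\]
The composition of $P_\nu$ with the nearest-point projection onto $[-1,2]^q$ has supremum norm and Lipschitz constant at most $C^k$. Its integral against $f_\sigma(x_i,\cdot)$ is $a\sigma_{i\nu}$. Consequently,
\[
|M_{i\nu}-a\sigma_{i\nu}|\le C^kN\eta .
\]
If the right-hand side is less than $a/2$, then the signs of the $NKT$ numbers $M_{i\nu}-a(l+1/2)$, $1\le l\le T$, determine $\sigma$.

Now expand $P_\nu(\varphi(x_i,U))$ in monomials of $\psi(U)$. These have degree at most $k$ in each of the $q$ columns of $\psi$, so there are at most $S$ of them. Hence $M_{i\nu}$ is a fixed polynomial, of degree at most $qk+1$, in the $Nqr$ entries of $\phi(x_1),\dots,\phi(x_N)$ and the $S$ moments of $\psi(U)$ on $\Omega$. After adding dummy variables, the number of variables is $N(qr+1)=NK/2$. By \eqref{eq:warren}, the number of sign vectors is at most
\[
\big(16e(qk+1)T\big)^{NK/2}<T^{NK}.
\]
This is less than the number of choices of $\sigma$, a contradiction. Therefore $\eta\ge a/(2C^kN)\ge e^{-C\lambda(r)}$.
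\end{proof}

\paragraph{Step 9} \textit{If $s<d/2$, then $E_r^{(\tau)}\ge c\,(r\log r)^{-\gamma-\tau/q}$.}

\begin{proof}
Let $R=A_1r\log r$, where $A_1$ is a large constant to be chosen last and $r\ge A_1$. Put
\[
K=\lceil R^{1/q}\rceil^q,\qquad h=1/\big\lceil R^{1/\min\{q,\,d-2s\}}\big\rceil,\qquad a=a_0h^s .
\]
Fix a smooth function $w$ supported in $(0,1)^q$, with $\int w=0$, $|w|\le1$ and $\omega:=\int w^2>0$. Let $w_1,\dots,w_K$ be its copies on the cubes of side $K^{-1/q}$ that partition $\Y$. For $\sigma\in\{\pm1\}^{N\times K}$, define
\begin{equation}\label{eq:hypercube}
f_\sigma(x,y)=1+a\sum_{i,j}\sigma_{ij}\,\zeta_i(x)w_j(y).
\end{equation}
Since $h\le K^{-1/q}$, these functions belong to $\F$ if the constant $a_0$ is small. Notice that $K\ge R$ and $Na^2\ge a_0^2R$.

Suppose that $E_r^{(\tau)}<\eta:=c_1aK^{-\tau/q}$. Given $\sigma$, choose $\varphi$ and $x_i$ as in \eqref{eq:points}, and let $M_{ij}=\E\,w_j(\varphi(x_i,U))$. Every signed sum $\sum_j\pm w_j$ is bounded by $1$ and is $CK^{1/q}$-Lipschitz. Thus
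\[
\sum_{i,j}\Big|M_{ij}-\frac{a\omega}K\sigma_{ij}\Big|\le CK^{\tau/q}N\eta=Cc_1Na .
\]

Next we discretize the latent variable by Maurey's sampling argument. Replace the expectation in $M_{ij}$ by an average over $n$ independent copies of $U$. Since $\sum_jw_j^2\le1$, the Cauchy--Schwarz inequality bounds the expected total change of the entries by $N\sqrt{K/n}$. Fix values $u_1,\dots,u_n$ for which the change is no larger.

Let $\lfloor y\rfloor_n$ be obtained by clipping each coordinate of $y$ to $[0,1]$ and rounding it down to a multiple of $1/n$. Set
\[
\tilde M_{ij}=\frac1n\sum_{t=1}^nw_j\big(\lfloor\varphi(x_i,u_t)\rfloor_n\big).
\]
Clipping does not affect the $w_j$, and rounding changes the entries by at most $CNK^{1/q}/n$ in total. Take $n=\lceil C_1K/a^2\rceil$. If $C_1$ is large and $c_1$ is small, both independently of $A_1$, then
\[
\sum_{i,j}\Big|\tilde M_{ij}-\frac{a\omega}K\sigma_{ij}\Big|\le\frac{Na\omega}4 .
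\]
So $\tilde M_{ij}$ has the sign of $\sigma_{ij}$ for at least three quarters of the entries. By Hoeffding's inequality, a fixed matrix has this property for at most a fraction $e^{-NK/8}$ of all $\sigma$. Hence at least $e^{NK/8}$ different matrices $\tilde M$ must occur.

On the other hand, $\tilde M$ is determined by the signs of $\varphi_j(x_i,u_t)-l/n$, for $1\le j\le q$ and $0\le l\le n$. These are $qNn(n+1)$ quadratic polynomials in the $qr(N+n)$ entries of the matrices $\phi(x_i)$ and $\psi(u_t)$. Apply \eqref{eq:warren}, or the trivial bound $3^M$ if there are fewer polynomials than variables. The logarithm of the number of matrices is at most
\[
Cr(N+n)\log(Nn)\le Cr\,\frac{NK}R\,\log r=\frac{C\,NK}{A_1}.
\]
Here we used $N\le NK/R$, $n\le CNK/R$ and $R\le r^3$, so $C$ does not depend on $A_1$. For large $A_1$ we reach a contradiction. Thus $E_r^{(\tau)}\ge c_1aK^{-\tau/q}\ge cR^{-\gamma-\tau/q}$.
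\end{proof}

\paragraph{Step 10} \textit{Every smoothed CPFN of rank $r$ has the conditional law of an element of $\G_{r+1}$. Conversely, let $\varphi\in\G_r$ have bounded factors and conditional density $\tilde f$, and let $\eta>0$. For every small enough $\varepsilon$, some CPFN of rank $r$ has a smoothed density within $\eta$ of $\tilde f$ in both averaged distances. Hence Theorem~\ref{thm:main} holds.}

\begin{proof}
The perturbation $\varepsilon Z_j$ is one more term in \eqref{eq:rank}, and the law of $(\psi(U),Z)$ is a Borel image of the uniform law. This proves the first claim.

For the second, $f_{\varphi,\varepsilon}$ is the convolution of $\tilde f$ with $\kappa_\varepsilon$ in $y$, so it tends to $\tilde f$ in both averaged distances as $\varepsilon\to0$. Fix a small $\varepsilon$. Networks with a continuous nonpolynomial activation are dense in the continuous functions on a cube \citep[Theorem 3.1]{Pinkus}, hence in $L^2$. Approximating $\phi$ and $\psi$ in $L^2$ gives CPFNs $\varphi'$ of rank $r$ with $\|\varphi'-\varphi\|_{L^1(\X\times[0,1]^q)}$ arbitrarily small. This norm bounds the averaged $\W_1$ distance between $f_{\varphi',\varepsilon}$ and $f_{\varphi,\varepsilon}$. After multiplication by $\varepsilon^{-1}\|\nabla\kappa\|_{L^1}$, it also bounds their $L^1$ distance.
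\end{proof}

\section{Proofs of Theorem~\ref{thm:monotone} and Corollary~\ref{cor:stat}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
The conditional distribution functions are bounded in $C^{s+1}[0,1]$ and have derivative at least $b$. So their inverses $Q_f(x,\cdot)$ are also bounded in $C^{s+1}[0,1]$. Projecting in $u$ onto piecewise polynomials of degree $m+1$ on $\lfloor r/(m+2)\rfloor$ equal intervals gives the upper bound.

For the lower bound, let $K=A_1r$ with $A_1$ a large integer, and put $h=1/K$, $N=K^d$ and $a=a_0h^s$. Let $W$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. Define $f_\sigma$ by \eqref{eq:hypercube} with $w=W'$, where $a_0\le1/8$ is small enough that $f_\sigma\in\F$. For $x\in\X_i$ and $y$ in the middle half of the $j$-th interval, the conditional distribution function equals $y+ah\sigma_{ij}$. If $I_j$ is the middle quarter of that interval, it follows that
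\[
Q_{f_\sigma}(x,u)=u-ah\sigma_{ij}\qquad\text{on }\X_i\times I_j .
\]

Suppose that for every $\sigma$ some $\varphi\in\G_r$ satisfies $\|Q_{f_\sigma}-\varphi\|_{L^1}\le2^{-d-4}ah$. By averaging, there are $x_i\in\X_i$ and $u_j\in I_j$ such that the mean of $|Q_{f_\sigma}-\varphi|$ over the pairs $(x_i,u_j)$ is at most $ah/4$. Then $u_j-\varphi(x_i,u_j)$ has the sign of $\sigma_{ij}$ for at least three quarters of the pairs. As in Step 9, at least $e^{NK/8}$ sign vectors must occur.

However, these are the signs of $NK$ quadratic polynomials in at most $v=(r+1)(N+K)$ variables, and $NK/v\ge A_1/4$. By \eqref{eq:warren}, there are at most $(16eNK/v)^v$ sign vectors, which is less than $e^{NK/8}$ for large $A_1$. This contradiction proves the lower bound, since $ah\ge cr^{-s-1}$.

Finally, a nondecreasing $\varphi(x,\cdot)$ is almost everywhere the quantile function of its own law. On the line, $\W_1$ is the $L^1$ distance between quantile functions, which gives the last assertion.
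\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
The class $\F$ contains an $\eta_n$-net in the supremum norm whose cardinality $M$ satisfies $\log M\le C\eta_n^{-(d+q)/s}=Cn\eta_n^2$ \citep[Theorem 2.7.1]{vdVW}. By Theorem~\ref{thm:main}, the $j$-th element of the net is uniformly within $\eta_n$ of the density $\tilde f_j$ of a generator of rank at most $Cr_n$. For large $n$, we have $\tilde f_j\ge b/2$. By Step 10, there are smoothed CPFNs of the same rank, with a common bandwidth, whose densities $F_j$ satisfy $\|F_j-\tilde f_j\|_{L^1}\le\delta\eta_n^2$.

Given $f$, choose $j_*$ with $\|f-\tilde f_{j_*}\|_\infty\le2\eta_n$. The function $\log(\delta+\cdot)$ is $\delta^{-1}$-Lipschitz on $[0,\infty)$, and the Kullback--Leibler divergence is at most the $\chi^2$ divergence. Therefore
\[
\int f\log\frac f{\delta+F_{j_*}}\le\int\frac{(f-\tilde f_{j_*})^2}{\tilde f_{j_*}}+B\eta_n^2\le C\eta_n^2 .
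\]

We now follow the argument of \citet{BC}. Let $\varrho_j=\int\sqrt{f(\delta+F_j)}$, and let $\hat\jmath$ minimize the loss. We have
\[
\E\sum_{j=1}^M\varrho_j^{-n}\prod_{i=1}^n\sqrt{\frac{\delta+F_j(x_i,y_i)}{f(x_i,y_i)}}=M .
\]
Keep only the term $j=\hat\jmath$, in which the product is at least as large as for $j_*$, and apply Jensen's inequality to the logarithm. This gives
\[
\E[-\log\varrho_{\hat\jmath}]\le\frac{\log M}n+\frac12\int f\log\frac f{\delta+F_{j_*}}\le C\eta_n^2 .
\]
For every $j$, the usual comparison of Hellinger and $L^1$ distances yields
\[
-\log\varrho_j\ge1-\int\sqrt{fF_j}-\sqrt\delta\ge\tfrac18\|f-F_j\|_{L^1}^2-\tfrac1n .
\]
The risk bound follows, because $1/n\le\eta_n^2$.

Conversely, by Step 10, an estimator of rank $r_n'$ has worst-case risk at least $E^{(0)}_{r_n'+1}$. It remains to invert the lower bounds of Theorem~\ref{thm:main}.
\end{proof}

\section{Auxiliary results}\label{app:aux}

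Both lemmas are dual forms of classical facts. The first rests on the integral representation used by \citet{Sendov} to bound the Whitney constants. The second is dual to the multilinear version of the mixed-norm inequality of \citet{Littlewood}. We give the proofs because the growth of the constants matters above.

\begin{lemma}[Superposition of finite differences]\label{lem:sendov}
Let $k\ge1$. Let $w$ be a bounded Borel map from $[0,k+1]$ to a finite-dimensional normed space, with $\int w(y)y^j\,dy=0$ for $0\le j<k$. Let $l_0,\dots,l_k$ be the Lagrange basis for the nodes $0,\dots,k$, and let $\omega_j=(-1)^j\binom kj$. For $0\le i\le k$ and $t\in[0,1]$, define
\[
a_i(t)=\frac1{\omega_i}\Big[w(t+i)+\sum_{j=0}^k\int_t^1w(z+j)\,l_i'(z+j-t)\,dz\Big].
\]
Then $\|a_i(t)\|\le C^k\sup\|w\|$ for an absolute constant $C$, and
\[
w(y)\,dy=\sum_{i=0}^k\int_0^1\!\!\int_0^1a_i(t)\sum_{j=0}^k\omega_j\,\dirac_{t+i+(j-i)h}\,dt\,dh .
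\]
\end{lemma}

\begin{proof}
On $[0,k+1]$ we have
\[
|l_i'|\le\frac{k(k+1)^{k-1}}{i!\,(k-i)!}\le\frac{2^k(k+1)^k}{k!}\le2^ke^{k+1},
\]
which gives the bound on $a_i$.

To prove the identity, let $G$ be continuous on $[0,k+1]$, with primitive $H$. Let $H_t(y)=\sum_jH(t+j)\,l_j(y-t)$ be the polynomial that interpolates $H$ at $t,t+1,\dots,t+k$. Put $R_i(t)=G(t+i)-H_t'(t+i)$. Since $l_j'(i)=\omega_j/(\omega_i(i-j))$ for $j\ne i$, and $\sum_jl_j'=0$,
\begin{equation}\label{eq:residual}
\begin{aligned}
\omega_iR_i(t)&=\omega_iG(t+i)+\sum_{j\ne i}\omega_j\frac{H(t+j)-H(t+i)}{j-i}\\
&=\int_0^1\sum_{j=0}^k\omega_j\,G\big(t+i+(j-i)h\big)\,dh .
\end{aligned}
\end{equation}
Differentiating $H_t(t+i)=H(t+i)$ in $t$ shows that $(\partial_tH_t)(t+i)=R_i(t)$. As $\partial_tH_t$ is a polynomial of degree at most $k$, it equals $\sum_iR_i(t)\,l_i(\cdot-t)$. So, for $z\in[0,1]$ and $0\le j\le k$,
\[
G(z+j)=R_j(z)+H_z'(z+j)=R_j(z)+H_0'(z+j)+\sum_{i=0}^k\int_0^zR_i(t)\,l_i'(z+j-t)\,dt .
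\]
Multiply by $w(z+j)$, integrate in $z$, and sum over $j$. The polynomial $H_0'$ has degree less than $k$ and contributes nothing. By Fubini's theorem, $\int wG=\sum_i\int_0^1a_i(t)\,\omega_iR_i(t)\,dt$. Together with \eqref{eq:residual}, this is the claim.
\end{proof}

\begin{lemma}[Expansion into products of signs]\label{lem:littlewood}
Let $a$ be a real function on a product $\Omega_1\times\dots\times\Omega_n$ of finite sets. Then $a$ is a linear combination of products $\beta_1\otimes\dots\otimes\beta_n$, with $\beta_j:\Omega_j\to\{\pm1\}$, whose coefficients have absolute sum at most
\[
2^{n-1}\big(|\Omega_2|\cdots|\Omega_n|\big)^{1/2}\,\|a\|_\infty .
\]
\end{lemma}

\begin{proof}
By duality, it suffices to bound $|\langle z,a\rangle|$ by this quantity for every array $z$ such that $|\langle z,\beta_1\otimes\dots\otimes\beta_n\rangle|\le1$ for all sign functions. Let $z_i$ and $a_i$ be the slices with first coordinate $i\in\Omega_1$. Choose the values of $\beta_2,\dots,\beta_n$ independently and uniformly at random, and then choose $\beta_1$ optimally. This gives
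\[
\sum_{i\in\Omega_1}\E\,|\langle z_i,\beta_2\otimes\dots\otimes\beta_n\rangle|\le1 .
\]
Khinchin's inequality states that $\E|\langle t,\beta\rangle|\ge\frac12\|t\|_2$ for a uniformly random sign vector $\beta$. Apply it to one factor at a time, using Minkowski's inequality $\E(\sum_l\xi_l^2)^{1/2}\ge(\sum_l(\E|\xi_l|)^2)^{1/2}$ in between. We obtain $\sum_i\|z_i\|_2\le2^{n-1}$. The conclusion follows from $|\langle z,a\rangle|\le\sum_i\|z_i\|_2\|a_i\|_2$.
\end{proof}

\end{document}
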